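# Exact Asymptotics of the Hard-Margin Kernel Classifier under Compression and Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the leading term, constant included, of the test error of the hard-margin support vector machine with a Laplace, Matérn or power kernel of cusp exponent $\xi\in(0,2)$. The labels are noiseless, and the classes meet along a smooth surface in dimension $d\ge3$. Multiplied by $n^{(d-1+\xi)/(3d-3+\xi)}$, the error converges to a deterministic limit. This limit is given by a convex variational problem and two constants that depend only on $d$ and $\xi$. Gaussian inputs and covariate shift are allowed. As a consequence we prove the compression law predicted by Paccolat, Spigler and Wyart. We also show that a rapidly oscillating reweighting of the training distribution strictly improves on training with the test distribution.

## 1. Introduction

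In this paper we compute the exact asymptotics of the learning curve of a maximum-margin kernel classifier when there is no gap between the classes.

When the classes touch, no function of the kernel space separates them with a positive margin, and the norm of the classifier diverges with the sample size $n$. Paccolat, Spigler and Wyart [10] studied this regime for kernels with a cusp $|x-x'|^\xi$. From heuristic scaling arguments and simulations they predicted that the test error decays as $n^{-\beta}$, where
$$\beta=\frac{d-1+\xi}{3d-3+\xi}.\tag{1.1}$$
For labels that depend on one coordinate, they also predicted that compressing the other coordinates by a factor $\lambda$ multiplies the error by
$$\lambda^{-2(d-1)/(3d-3+\xi)}.\tag{1.2}$$
These predictions underlie the account in [9] of why feature learning outperforms lazy training.

Rigorous theory provides margin bounds [1], upper rates for tuned support vector machines [13], and minimax rates over classes of boundaries [7], [11]. Exact errors of maximum-margin classifiers are known when the dimension grows with $n$ (see, e.g., [8]). We know of no such formula for the model of [10]. A rate with unspecified constants cannot decide (1.2), because compression does not change the exponent.

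Our main result is the following. Let $\Gamma$ be the class boundary, and let $\rho_S$ and $\rho_T$ be the training and test densities. Then
$$n^\beta\cdot(\text{test error})\longrightarrow \mathsf m\int_\Gamma\frac{\rho_T}{\partial_\nu U_*}\,dS,$$
where $U_*$ minimizes
$$\|U\|^2+\mathsf e\int_\Gamma\Big(\frac{\rho_S}{\partial_\nu U}\Big)^{1+\xi/(d-1)}dS$$
among functions of the correct sign. The constants $\mathsf e$ and $\mathsf m$ come from fitting pure label noise in dimension $d-1$.

The two length scales in the proof are those identified in [10]. Their treatment draws on the homogenization of obstacle problems [3], [4] and on the subadditive method [5]. Bump functions of nearest-neighbour radius were used for kernel interpolation in [2], [12]. Our tail estimate builds on the leave-one-out analysis of [14].

Section 2 fixes the setting, and Section 3 collects assumptions and lemmas. The limit theorem is in Section 4, and Section 5 applies it to compression and covariate shift. The longer proofs are in the appendices.

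## 2. Problem Settings

Let $d\ge3$ and $0<\xi<2$, and put
$$D=d-1,\qquad s=\frac{d+\xi}2,\qquad p=1+\frac\xi D .$$
Then $\beta=p/(p+2)$, $s>3/2$, $\xi<D$ and $p<2$.

The inputs $x_1,x_2,\dots\in\mathbb R^d$ are i.i.d. with density $\rho_S$. The labels are $y_i=\operatorname{sign}u(x_i)$ for a fixed function $u$. The error under a target density $\rho_T$ is
$$\mathcal R(f)=\int \mathbf 1\{uf\le0\}\,\rho_T\,dx .$$

**Kernels.** We allow two types of kernel $K$ (see, e.g., [15]).

- The power kernel $-|x-x'|^\xi$ with a free offset, which is the large-bandwidth limit studied in [10]. Its space $\mathcal H$ consists of the constants and the reproducing kernel Hilbert space of $|x|^\xi+|x'|^\xi-|x-x'|^\xi$. It carries the seminorm $[f]^2=c_0\int|\omega|^{2s}|\hat f|^2$, with $c_0=c_0(d,\xi)$. Here $\|f\|=[f]$.
- The Matérn kernel, with $\mathcal H=H^s(\mathbb R^d)$ and $\|f\|^2=c_0\int(\kappa^2+|\omega|^2)^s|\hat f|^2$ for some $\kappa>0$. A free offset may be added. For $\xi=1$ this is a multiple of the Laplace kernel.

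We write $\langle\cdot,\cdot\rangle$ for the bilinear form of $\|\cdot\|$, and give $\mathcal H$ the Hilbert norm $(\|f\|^2+f(0)^2)^{1/2}$. In both cases $H^s\subset\mathcal H\subset H^s_{\rm loc}$ continuously, and
$$K(x,x')=K(0,0)-(1+o(1))|x-x'|^\xi\quad\text{as }x-x'\to0,\tag{2.1}$$
$$|f(x)-f(x')|\le\sqrt2\,\|f\|\,|x-x'|^{\xi/2}.\tag{2.2}$$
If $\sum c_i=0$, then $\sum c_if(x_i)=\langle f,\sum c_iK(\cdot,x_i)\rangle$.

**The classifier.** Call $f$ *feasible* if $y_if(x_i)\ge1$ for all $i\le n$. The support vector machine $f_n$ minimizes $\|f\|$ over feasible $f$. If there is an offset and all labels agree, we take $f_n\equiv y_1$. There are multipliers $\alpha_i\ge0$, vanishing unless $y_if_n(x_i)=1$, such that
$$\langle f_n,g\rangle=\sum_i\alpha_iy_ig(x_i),\qquad g\in\mathcal H.\tag{2.3}$$

**Scales.** Put $\Delta=n^{-\beta}$, $N=n\Delta$ and $r=N^{-1/D}$. Then
$$\Delta^2=r^{D+\xi},\qquad \Delta/r\to0 .$$

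**The cell problem.** Let $\{(z_i,v_i)\}$ be a Poisson process of intensity $\theta$ on $[0,1]^D\times[-\theta,\theta]$, with labels $y_i=\operatorname{sign}v_i$. Let $\phi=\phi_\theta$ minimize $[\phi]$ over the power kernel space on $\mathbb R^d$, subject to
$$y_i\phi(z_i,0)\ge1-|v_i|\quad\text{for all }i.\tag{2.4}$$
If constants are feasible, take the one closest to zero. Put $\mathcal E=[\phi]^2$. The multipliers $\gamma_i\ge0$ are unique and satisfy
$$\sum\gamma_iy_i=0,\qquad \mathcal E=\sum\gamma_i(1-|v_i|)=-\sum_{i,k}\gamma_i\gamma_ky_iy_k|z_i-z_k|^\xi.\tag{2.5}$$
The reflection $v\mapsto-v$ preserves the law of the process and the $\gamma_i$, and changes the sign of $\phi$. We denote by $Z$ an independent uniform point of $[0,1]^D$.

## 3. Auxiliary statements and assumptions

The letters $C,c$ denote positive constants independent of $n$ and $\theta$, unless a subscript says otherwise.

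**Assumption 3.1.** The function $u$ is smooth and bounded, each of its derivatives is bounded, and $\inf(|u|+|\nabla u|)>0$.

Put $\Gamma=\{u=0\}$ and $\nu=\nabla u/|\nabla u|$. The stripe and spherical models of [10] are included.

**Assumption 3.2.** We have $\rho_S(x)\le Ce^{-c|x|}$ and $\rho_T\le C\rho_S$. Both densities are continuous at $dS$-almost every point of $\Gamma$, and $\int_\Gamma\rho_S\,dS>0$.

Let $\Gamma_+$ be the set of points of $\Gamma$ at which $\rho_S$ is continuous and positive.

We use three standard facts. First, the implicit function theorem gives
$$\operatorname{vol}\{x':|x'-x|\le\varrho,\ |u(x')|\le t\}\le Ct\varrho^D,\qquad \varrho\le1,\ t>0.\tag{3.1}$$
Second, since $s>3/2$, the trace $\partial_\nu:\mathcal H\to L_{2,\rm loc}(\Gamma)$ is compact. Moreover, as $\Delta\to0$,
$$\Delta^{-1}\big(V(x+\Delta\tau\nu(x))-V(x)\big)\to\tau\,\partial_\nu V(x)\quad\text{in }L_{2,\rm loc}(\Gamma),\tag{3.2}$$
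uniformly for bounded $\tau$ and $\|V\|$. Third, functions with disjoint supports satisfy
$$\Big\|\sum g_i\Big\|^2\le C\sum\|g_i\|_{H^s}^2,\tag{3.3}$$
because at most two terms contribute to each difference in the Gagliardo seminorm.

**Lemma 3.3.** Let $\Psi$ be a smooth diffeomorphism defined near $R\times\{0\}$, where $R\subset\mathbb R^D$ is a closed cube. Let $\ell$ be small, let $0\le t\le\ell$, and let $B$ range over non-overlapping subcubes of $R$ of side $\ell$. For every $g\in\mathcal H$ there are polynomials $P_B(z)$ of degree at most $s$ with
$$\sum_B\ \sup_{B\times[-t,t]}|g\circ\Psi-P_B|^2\le C_\Psi(\ell^\xi+t^2\ell^{-D})\|g\|^2 .$$

**Lemma 3.4.** There is $\mathsf e=\mathsf e(d,\xi)\in(0,\infty)$ such that, as $\theta\to\infty$,
$$\theta^{-p}\,\mathbb E\mathcal E\to\mathsf e,\qquad \theta^{-p}\,\mathbb E\sum\gamma_i|v_i|\to\tfrac p2\mathsf e,\qquad\theta^{-p}\,\mathbb E\sum\gamma_i\to(1+\tfrac p2)\mathsf e .$$

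**Lemma 3.5.** (a) Let $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$, and let $\eta>0$. With probability tending to one as $\theta\to\infty$,
$$[\chi\phi]^2\le(1+\eta)\mathcal E\le\theta^2,\qquad\sup_{\operatorname{supp}\chi}|\phi|\le\theta-1.\tag{3.4}$$
(b) For all large $\theta$, $\ \mathbb P(|\phi_\theta(Z,0)|\ge c)\ge c$.

Define the cone
$$\mathcal C=\{U\in\mathcal H:\ uU\ge0\text{ on the support of }\rho_S\}.$$
On $\Gamma_+$ its elements vanish and have $\partial_\nu U\ge0$ almost everywhere. With $1/0=\infty$, put
$$J(U)=\|U\|^2+\mathsf e\int_{\Gamma_+}(\rho_S/\partial_\nu U)^p\,dS .$$

**Lemma 3.6.** The functional $J$ has a unique minimizer $U_*$ on $\mathcal C$. Put
$$a=\partial_\nu U_*,\qquad I=\int_{\Gamma_+}(\rho_S/a)^p\,dS,\qquad q=\tfrac p2\mathsf e\,\rho_S^p\,a^{-p-1}.$$
Then
$$\|U_*\|^2=\tfrac p2\mathsf eI,\qquad J_*:=J(U_*)=(1+\tfrac p2)\mathsf eI<\infty.\tag{3.5}$$
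For every $V\in\mathcal C$ and measurable $E\subset\Gamma_+$,
$$\langle U_*,V\rangle\ge\int_{\Gamma_+}q\,\partial_\nu V\,dS,\tag{3.6}$$
$$\Big(\int_E\frac{\rho_S}a\,dS\Big)^{p+1}\le\frac{2\|U_*\|\|V\|}{p\,\mathsf e}\Big(\int_E\Big(\frac{\rho_S}{\partial_\nu V}\Big)^{1/p}dS\Big)^{p}.\tag{3.7}$$

Lemmas 3.3–3.6 are proved in Appendix A.

## 4. Asymptotics of the classification error

The first proposition builds an almost optimal feasible function from independent cell problems. The second shows that $f_n$ agrees with it along $\Gamma$. The third confines the errors to a layer of width of order $\Delta$.

**Proposition 4.1.** Suppose that $\phi_\theta(Z,0)$ converges in law on $[-\infty,\infty]$ to $\phi_*$ along some sequence $\theta\to\infty$. Then there are random feasible $g_n$ such that
$$\limsup_n\mathbb E\|\Delta g_n\|^2\le J_*,\tag{4.1}$$
and, for all $w\in L_1(\Gamma_+)$ and $F\in C[-\infty,\infty]$,
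$$\int_{\Gamma_+}wF(g_n)\,dS\to\mathbb EF(\phi_*)\int_{\Gamma_+}w\,dS\quad\text{in probability}.\tag{4.2}$$

**Proposition 4.2.** Let $g_n$ be feasible and satisfy (4.1). Then $\mathbb E\|\Delta f_n\|^2\to J_*$. In probability, $\Delta\partial_\nu f_n\to a$ in $L_{2,\rm loc}(\Gamma)$, and $f_n-g_n\to0$ locally in measure on $\Gamma_+$.

**Proposition 4.3.** Let $\mathcal W_L=\{x+\Delta\tau\nu(x):x\in\Gamma,\ |x|\le L,\ |\tau|\le L\}$. Then
$$\lim_{L\to\infty}\limsup_n\ \Delta^{-1}\,\mathbb E\int_{\mathbb R^d\setminus\mathcal W_L}\mathbf 1\{uf_n\le0\}\rho_S\,dx=0 .$$

These propositions are proved in Appendix B.

**Theorem 4.4.** As $\theta\to\infty$, $\phi_\theta(Z,0)$ converges in law to a variable $\phi_*$ with $\mathsf m=\mathsf m(d,\xi):=\mathbb E|\phi_*|\in(0,\infty)$. Under Assumptions 3.1 and 3.2,
$$n^\beta\,\mathcal R(f_n)\longrightarrow A:=\mathsf m\int_{\Gamma_+}\frac{\rho_T}{\partial_\nu U_*}\,dS<\infty\qquad\text{in }L_1(\mathbb P),$$
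and $n^{-2\beta}\,\mathbb E\|f_n\|^2\to J_*$.

*Proof.* Let $\phi_*$ be any subsequential limit in law on $[-\infty,\infty]$. By Propositions 4.1 and 4.2, (4.2) holds with $f_n$ in place of $g_n$. Since $f_n$ does not depend on the subsequence, the limit law is unique.

By (3.2) and Proposition 4.2,
$$f_n(x+\Delta\tau\nu)-f_n(x)-a(x)\tau\to0$$
locally in measure on $\Gamma\times\mathbb R$, in probability. We have $a>0$ almost everywhere on $\Gamma_+$. For fixed $x$, the set of $|\tau|\le L$ with $\tau(f_n(x)+a\tau)\le0$ has length $\min(|f_n(x)|/a,L)$. The set of $\tau$ with $|f_n(x)+a\tau|\le\delta$ has length $2\delta/a$, so the remainder changes the sign only on a set of vanishing measure. Hence the contribution of $\mathcal W_L$ to $\mathcal R(f_n)/\Delta$ is
$$\int_{\Gamma_+\cap\{|x|\le L\}}\rho_T\min(|f_n|/a,L)\,dS+o_{\mathbb P}(1).$$
Approximate $a$ by simple functions and apply (4.2). The contribution converges in probability to
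$$A_L=\int_{\Gamma_+\cap\{|x|\le L\}}\rho_T\,\mathbb E\min(|\phi_*|/a,L)\,dS .$$
It is bounded for fixed $L$, so it also converges in $L_1(\mathbb P)$.

By Proposition 4.3, $\mathbb E\mathcal R(f_n)/\Delta$ is bounded, and the part outside $\mathcal W_L$ is negligible as $L\to\infty$. Thus $A_L\uparrow A<\infty$, and the convergence follows. The choice $\rho_T=\rho_S$ shows that $\mathsf m<\infty$. Lemma 3.5(b) gives $\mathsf m>0$. ∎

**Corollary 4.5.** Let $\Gamma$ be a sphere about the origin, and let $\rho_S$ be radial with value $\rho_0$ on $\Gamma$. Put $c_\Gamma=\min\{\|U\|^2:U\in\mathcal C,\ \partial_\nu U=1\}$. Then
$$A=\mathsf m\,\rho_0^{-\beta}\Big(\frac{2c_\Gamma}{p\,\mathsf e\,|\Gamma|}\Big)^{1/(p+2)}\int_\Gamma\rho_T\,dS .$$

*Proof.* By uniqueness $U_*$ is radial. So $a$ is the constant that minimizes $c_\Gamma a^2+\mathsf e|\Gamma|\rho_0^pa^{-p}$. ∎

## 5. The case of compressed or shifted inputs

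In this section we assume $\int_\Gamma\rho_T\,dS>0$, so that $A>0$.

### 5.1. The compression law

In the stripe model we write $x=(z,t)\in\mathbb R^D\times\mathbb R$, and $u=u(t)$ has finitely many zeros $t_k$. Apply $(z,t)\mapsto(z/\lambda,t)$ to the training and test inputs. Let $A(\lambda)$ be the resulting limit in Theorem 4.4. The factor (1.2) equals $\lambda^{\beta-1}$.

**Theorem 5.1.** (a) Take the power kernel, a single interface $t=0$, and $\rho_S$ with support $\mathbb R^d$, for example a Gaussian. Then $A(\lambda)=\lambda^{\beta-1}A(1)$ for every $\lambda>0$.

(b) For every stripe model and every kernel of Section 2, $c\le\lambda^{1-\beta}A(\lambda)\le C$ uniformly in $\lambda\ge1$.

*Proof.* A density $\rho$ becomes $\lambda^D\rho(\lambda z,t)$. Substitute $U(x)=\lambda^{-\beta}V(\lambda x)$. Since $Dp-D=\xi$ and $(1-\beta)p=2\beta$, the functional becomes $\lambda^{\xi-2\beta}$ times
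$$\|V\|_{\kappa/\lambda}^2+\mathsf e\sum_k\int\Big(\frac{\rho_S(z,t_k)}{\partial_\nu V(z,\lambda t_k)}\Big)^pdz .\tag{5.1}$$
Here the subscript is the new Matérn parameter, and $\kappa=0$ for the power kernel. If $V_\lambda$ minimizes (5.1) over the dilated cone, then
$$A(\lambda)=\lambda^{\beta-1}\,\mathsf m\sum_k\int\frac{\rho_T(z,t_k)}{\partial_\nu V_\lambda(z,\lambda t_k)}\,dz.\tag{5.2}$$
In case (a), neither (5.1) nor the cone depends on $\lambda$, which proves the claim.

For (b), choose a smooth $b_1$ with small support, $tb_1(t)\ge0$ and $b_1'(0)=1$. With suitable signs,
$$V=\sum_k\pm b_1(t-\lambda t_k)(1+|z|^2)^{-d}$$
lies in the dilated cone and bounds (5.1) uniformly in $\lambda\ge1$. Hence $[V_\lambda]\le\|V_\lambda\|_{\kappa/\lambda}\le C$. Inequality (3.7), applied to (5.1) with this $V$, bounds the sum in (5.2) from above. The trace theorem bounds $\partial_\nu V_\lambda$ in $L_2$ on each fixed ball in $z$. The Cauchy–Schwarz inequality then bounds the sum from below. ∎

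### 5.2. A beneficial covariate shift

**Corollary 5.2.** Let $A_0$ be the limit for $\rho_S=\rho_T$. Let $w>0$ be continuous, $1$-periodic and nonconstant, with mean one. Let the unit vector $e_0$ be normal to $\Gamma$ only on a null set. If $A_k$ is the limit for $\rho_S(x)\propto w(k\,e_0\cdot x)\rho_T(x)$, then
$$\lim_{k\to\infty}\frac{A_k}{A_0}=\Big(\int_0^1w^p\Big)^{-1/(p+2)}<1 .$$

*Proof.* The normalizing constants tend to one, and $\mathcal C$ does not depend on $k$. By the coarea formula, $w(k\,e_0\cdot x)^p$ converges weak-* in $L_\infty(\Gamma)$ to $\bar w=\int_0^1w^p>1$. So the functionals $J_k$ converge pointwise to the functional $J_\infty$ with density $\rho_T$ and constant $\bar w\mathsf e$. Its minimizer is $\bar w^{1/(p+2)}U_*$, where $U_*$ corresponds to $\rho_S=\rho_T$.

The minimizers $U_k$ are bounded. Along a subsequence, $U_k\rightharpoonup U$ and $\partial_\nu U_k\to\partial_\nu U$ almost everywhere. Truncating the integrand and the domain gives $\liminf J_k(U_k)\ge J_\infty(U)$. Hence $U$ minimizes $J_\infty$. By (3.7) with $V=(1+|x|^2)^{-d}u$, the functions $\rho_T/\partial_\nu U_k$ are uniformly integrable and tight. Their integrals therefore converge. ∎

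## 6. Conclusions

We have shown that the rescaled error of the hard-margin kernel classifier has a deterministic limit, which a convex problem determines. This proves the predictions (1.1) and (1.2) for $d\ge3$, with $n\to\infty$ taken at fixed $\lambda$, and it quantifies the effect of covariate shift.

The constants $\mathsf e$ and $\mathsf m$ are defined through limits of finite quadratic programs, and we have no closed form for them. The planar case is not covered, since the conditions $s>3/2$ and $\xi<D$ are incompatible there.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 3.3.** Subtracting a constant and multiplying by a cutoff, we may replace $g\circ\Psi$ by $G\in H^s(\mathbb R^d)$ with $\|G\|_{H^s}\le C_\Psi\|g\|$. Let $\tilde P_B$ be the $L_2$-projection of $G$ on $B^*=B\times[-\ell,\ell]$ onto polynomials of degree at most $s$. The Bramble–Hilbert lemma [6], the Sobolev and Poincaré inequalities, and scaling give
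$$\sup_{B^*}|G-\tilde P_B|^2\le C\ell^\xi|G|^2_{H^s(B^*)},\qquad\sup_{B^*}|\nabla\tilde P_B|^2\le C\ell^{-d}\int_{B^*}|\nabla G|^2 .$$
The squared local seminorms sum to at most $C\|G\|_{H^s}^2$. By the trace theorem, the integrals sum to at most $C\ell\|G\|_{H^s}^2$. Take $P_B=\tilde P_B(\cdot,0)$. ∎

**Proof of Lemma 3.4.** Let $\mathcal G(\theta,L)$ be the mean of $\mathcal E$ when the marks range over $[-L,L]$. It is nondecreasing in both arguments and not identically zero.

Fix a smooth $b$ supported in the open unit ball, with $0\le b\le1=b(0)$. At each point with $|v_i|\le2$ place the bump $y_ib((x-(z_i,0))/\varrho_i)$. Here $2\varrho_i$ is the smaller of $\theta^{-1/D}$ and the distance to the nearest other such point. The sum of the bumps satisfies (2.4). The nearest such point is within distance $\varrho$ with probability at most $C\theta\varrho^D$. Since $\xi<D$, (3.3) gives
$$\mathcal G(\theta,L)\le C\,\mathbb E\sum\varrho_i^{-\xi}\le C\theta^p,\qquad\theta\ge1 .$$

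By weak duality, any $\gamma'_i\ge0$ with $\sum\gamma_i'y_i=0$ satisfy
$$\mathcal E\ge2\sum\gamma_i'(1-|v_i|)-\Big[\sum\gamma_i'y_i\,|\cdot-(z_i,0)|^\xi\Big]^2.\tag{A.1}$$
At intensity $k^D\theta$, split the cube into $k^D$ equal subcubes. On each, take $\gamma'=k^\xi\gamma$, where $\gamma$ are the multipliers of its rescaled problem. The potentials of different subcubes are independent and symmetric, so the cross terms in (A.1) have mean zero. Thus
$$\mathcal G(k^D\theta,L)\ge k^{Dp}\,\mathcal G(\theta,L).$$
Together with monotonicity, this shows that $\mathsf e:=\sup_{\theta,L}\theta^{-p}\mathcal G(\theta,L)$ lies in $(0,\infty)$ and equals $\lim\theta^{-p}\mathcal G(\theta,\theta)$.

Now multiply all marks by $\sigma>0$. The new process has intensity $\theta/\sigma$. Apply (A.1) to it with the original multipliers. By (2.5),
$$\mathsf e\,(\theta/\sigma)^p\ge\mathbb E\mathcal E+2(1-\sigma)\,\mathbb E\sum\gamma_i|v_i| .$$
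Divide by $\theta^p$, let $\theta\to\infty$, and then let $\sigma\uparrow1$ and $\sigma\downarrow1$. This gives the second limit. The third follows from (2.5). ∎

**Proof of Lemma 3.5.** (a) Fix $\delta>0$. With probability tending to one, the points with $v_i\in(0,1)$ and those with $v_i\in(-1,0)$ are both $\delta$-dense in the cube. Then $\phi(\cdot,0)$ has a zero within $\delta$ of every point of the cube. By (2.2),
$$\sup_{[0,1]^D\times\{0\}}|\phi|\le C\delta^{\xi/2}[\phi],\qquad \sup_{\operatorname{supp}\chi}|\phi|\le C_\chi[\phi].$$
Also $\mathcal E/\theta^2\to0$ in probability, because $p<2$. It remains to show that $[\chi\phi]^2\le(1+\eta)[\phi]^2$ on this event once $\delta$ is small.

Take any configurations with $\delta_k\to0$, and put $g_k=\phi_k/[\phi_k]$. A weak limit point $g$ vanishes on $[0,1]^D\times\{0\}$. The analogue of (2.3) gives $\langle g_k,g\rangle=0$, so $g=0$. Hence $g_k\rightharpoonup0$, and it suffices to prove $\limsup[\chi g_k]\le1$.

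Write $s=m+\vartheta$ with $m=\lfloor s\rfloor\ge1$. Up to a fixed factor, $[g]$ is the Gagliardo seminorm of order $\vartheta$ of $\nabla^mg$, or its $L_2$ norm if $\vartheta=0$. Put $G_k=\nabla^mg_k$. By Rellich's theorem, $\nabla^m(\chi g_k)-\chi G_k\to0$ in $H^\vartheta$. This settles the case $\vartheta=0$. For $\vartheta>0$, write
$$\chi(x)G_k(x)-\chi(x')G_k(x')=\chi(x)\big(G_k(x)-G_k(x')\big)+\big(\chi(x)-\chi(x')\big)G_k(x').$$
The first term contributes at most $[g_k]=1$. The squared contribution of the second is at most
$$C\int|G_k|^2(1+|x|)^{-d-2\vartheta}dx .$$
This tends to zero, since $G_k\to0$ in $L_{2,\rm loc}$ and $G_k$ is bounded in $L_2$ uniformly over unit balls.

(b) By compactness there is $c_1\in(0,1/4)$ with the following property. A polynomial of degree at most $s$ whose modulus reaches $1/4$ on a cube has modulus at least $2c_1$ on half of that cube.

Partition $[0,1]^D$ into cubes of side $\ell$, with $\delta/2\le\theta\ell^D\le\delta\le1$. In expectation, at least $\theta/2$ of them contain a point with $|v_i|\le1/2$. At such a point $|\phi|\ge1/2$. By Lemma 3.3, the expected number of cubes with $\sup_B|\phi-P_B|>c_1$ is at most $C\ell^\xi\theta^p\le C\delta^{\xi/D}\theta$. For a small fixed $\delta$ this is below $\theta/4$. Hence $\mathbb P(|\phi(Z,0)|\ge c_1)\ge\theta\ell^D/8\ge\delta/16$. ∎

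**Proof of Lemma 3.6.** The function
$$U_0=(1+|x|^2)^{-d}u$$
belongs to $\mathcal C$, and $a_0:=\partial_\nu U_0\ge c(1+|x|^2)^{-d}$. So $J(U_0)<\infty$.

All elements of $\mathcal C$ vanish at a fixed point of $\Gamma_+$. Hence $J$ is coercive and strictly convex on $\mathcal C$. It is weakly lower semicontinuous by compactness of the trace and Fatou's lemma. This gives existence and uniqueness.

Differentiating $J(\sigma U_*)$ at $\sigma=1$ gives (3.5). Divide $J(U_*+\sigma V)-J(U_*)\ge0$ by $\sigma$ and let $\sigma\downarrow0$. Fatou's lemma gives (3.6). Finally, (3.7) follows from (3.6) and Hölder's inequality, since
$$(\rho_S/a)^{p+1}=(\rho_S^pa^{-p-1}\partial_\nu V)\,(\rho_S/\partial_\nu V).\qquad∎$$

## Appendix B. Proofs of Propositions 4.1–4.3

**Patches and cells.** The first two proofs use parameters $\eta,\zeta,\theta,\varepsilon$. Limits are taken in the order
$$n\to\infty,\qquad\varepsilon\to0,\qquad\theta\to\infty,\qquad\zeta\to0,\qquad\eta\to0,$$
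and $o(1)$ refers to this iterated upper limit. The sets
$$\Gamma_\zeta=\{x\in\Gamma_+:\ |x|\le1/\zeta,\ \rho_S(x)\ge\zeta,\ \zeta\le a(x)\le1/\zeta\}$$
increase to $\Gamma_+$ up to a null set.

Apply Vitali's covering theorem at the Lebesgue points in $\Gamma_\zeta$ of $a\mathbf 1_{\Gamma_\zeta}$ and $\rho_S\mathbf 1_{\Gamma_\zeta}$. It gives finitely many disjoint patches $\psi_j(R_j)\subset\Gamma$. Each is a graph over a small closed cube $R_j$ in the tangent plane at its centre $x^j\in\Gamma_\zeta$. Put
$$\Psi_j(z,t)=\psi_j(z)+t\nu(\psi_j(z)),\qquad a_j=a(x^j),\qquad\rho_j=\frac{\rho_S(x^j)}{1+2\varepsilon}.$$
The patches can be chosen with two properties.

1. Near $R_j\times\{0\}$, the matrix $\nabla\Psi_j$ is within $\varepsilon$ of an orthogonal matrix $O_j$. There the input density in the coordinates $(z,t)$ lies between $(1+\varepsilon)\rho_j$ and $(1+3\varepsilon)\rho_j$.
2. As $\varepsilon\to0$, the step functions with values $a_j$ and $\rho_j$ on the patches, and zero elsewhere, converge in $L_1(\Gamma)$ to $a\mathbf 1_{\Gamma_\zeta}$ and $\rho_S\mathbf 1_{\Gamma_\zeta}$.

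Take the first $n'$ inputs, where $n'$ is an independent Poisson variable with mean $n/(1+\varepsilon)$. Thin them to intensity exactly $n\rho_j$ near patch $j$, and call the remaining points *retained*. They belong to the sample unless $n'>n$. That event has exponentially small probability and contributes $o(1)$ to all estimates below, so we disregard it.

Tile $R_j$, up to a remainder of vanishing volume, by *cells* $Q=z_Q+[0,\ell_j]^D$, where $\ell_j=r(\theta a_j/\rho_j)^{1/D}$. Use the coordinates $(z-z_Q)/\ell_j$ and $v=a_jt/\Delta$. The retained points with $|v|\le\theta$ above different cells then form independent copies of the process in (2.4). There are at most $C_\zeta N/\theta$ cells, and
$$\Delta^2\ell_j^{-\xi}=\ell_j^D(\rho_j/a_j)^p\,\theta^{-p},\qquad\sum_Q\Delta^2\ell_j^{-\xi}\theta^p=I+o(1).\tag{B.1}$$

**Proof of Proposition 4.1.**

*Step 1: a crude feasible function.* Put $U=U_*+\eta U_0$ and $\mathcal I=\{i\le n:\eta|U_0(x_i)|\le2\Delta\}$. For $i\in\mathcal I$, let $2\varrho_i$ be the smaller of $r$ and the distance to the nearest other point indexed by $\mathcal I$. Put
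$$\Xi=\sum_{i\in\mathcal I}y_i\,b\big((x-x_i)/\varrho_i\big).$$
Since $y_iU(x_i)\ge\eta|U_0(x_i)|$ and $|\Xi|\le1$, the function $U/\Delta+\Xi$ is feasible.

By (3.1) and the decay of $\rho_S$, we have $\mathbb E|\mathcal I|\le C_\eta N$. For the same reason, given $x_i$, another point of $\mathcal I$ lies within distance $\varrho\le r$ with probability at most $C_\eta(\varrho/r)^D$. Fix $\xi'\in(\xi,D)$. Then $\mathbb E\sum_{\mathcal I}(r/\varrho_i)^{\xi'}\le C_\eta N$. By Hölder's inequality, every random subset $\mathcal I'\subset\mathcal I$ satisfies
$$\Delta^2\,\mathbb E\sum_{i\in\mathcal I'}\varrho_i^{-\xi}\le C_\eta\big(\mathbb E|\mathcal I'|/N\big)^{1-\xi/\xi'}.\tag{B.2}$$

*Step 2: inserting the cell solutions.* Choose a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)^D\times(-1,1)$ and equal to one on $[\zeta,1-\zeta]^D\times[-\frac12,\frac12]$. Let
$$T_Q(x)=\ell_j^{-1}O_j^\top\big(x-\Psi_j(z_Q,0)\big).$$
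On the cell scale, $T_Q$ differs from the rescaled chart coordinates by $O(\varepsilon)$. Put $\chi_Q=\chi\circ T_Q$ and $\phi_Q=\phi\circ T_Q$, where $\phi$ solves the problem of cell $Q$. For small $\varepsilon$, $\chi_Q$ is supported in the interior of $\Psi_j(Q\times[-\ell_j,\ell_j])$. So these supports are disjoint.

Call $Q$ *regular* if (3.4) holds. Call it *good* if, in addition,
$$y_i\big(U(x_i)/\Delta+\phi_Q(x_i)\big)\ge1/(1+\eta)$$
for every sample point in $\operatorname{supp}\chi_Q$. With $X=\sum_{\rm good}\chi_Q$, define
$$g=(1+\eta)\Big(U/\Delta+\sum_{\rm good}\chi_Q\phi_Q+(1-X)\Xi\Big).$$
At each sample point the bracket is a convex combination of two values with margin at least $1/(1+\eta)$. So $g$ is feasible.

*Step 3: few regular cells fail to be good.* Call a sample point in $\operatorname{supp}\chi_Q$ *exceptional* if

- it has $|v|\le\theta$ and is not retained, or
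- $|U(x_i)|<\Delta\min(|v|,\theta)$.

A regular cell without exceptional points is good. Indeed, for $|v|>\theta$ the margin is at least $\theta-(\theta-1)=1$. For $|v|\le\theta$ it is at least $1-C\theta\varepsilon^{\xi/2}$ when $n$ is large, by (2.2), (2.4) and (3.4).

The expected number of points of the first kind is $O(\varepsilon\theta^2)$ per cell. Points of the second kind have $\eta|U_0|\le\theta\Delta$, so $t/\Delta$ is bounded. By (3.2), their expected number is asymptotically at most $C_{\eta,\zeta,\theta}N$ times the area of the part of the patches where $a+\eta a_0\le a_j$. By property 2, this area vanishes as $\varepsilon\to0$. Thus the expected number of regular cells that are not good, divided by $N$, vanishes already as $\varepsilon\to0$.

*Step 4: the norm.* The functions $\Phi_Q=\chi_Q\phi_Q\mathbf 1\{Q\text{ regular}\}$ are independent, and they have mean zero by reflection symmetry. Scaling gives $\|\chi_Q\phi_Q\|^2=(1+o(1))\ell_j^{-\xi}[\chi\phi]^2$. By (3.4), (B.1) and Lemma 3.4,
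$$\mathbb E\Big\|U+\Delta\sum_Q\Phi_Q\Big\|^2\le\|U_*\|^2+\mathsf eI+o(1)=J_*+o(1).$$
By (3.3) and (3.4), each regular cell that is not good contributes at most $C_{\zeta,\theta}/N$ to the squared norm of the part removed from this sum. By Step 3, that part is $o(1)$ in mean square.

For large $\theta$, the derivatives of $X$ of order $k\le\lceil s\rceil$ are bounded by $r^{-k}$. Hence
$$\|(1-X)\Xi\|^2\le C\sum_{i\in\mathcal I'}\varrho_i^{-\xi}.$$
Here $\mathcal I'$ indexes the points of $\mathcal I$ that do not lie above the central part $[2\zeta,1-2\zeta]^D$ of a good cell.

By (3.1) and dominated convergence, the expected number of points of $\mathcal I$ above no central part is asymptotically at most
$$C_\eta N\Big(\zeta+\int_{\Gamma\setminus\Gamma_\zeta}\frac{\rho_S}{a_0}\,dS\Big).$$
The number above a given cell is binomial with mean at most $C_{\eta,\zeta}\theta$. By the Cauchy–Schwarz inequality, cells that are not good contribute at most $C_{\eta,\zeta}N$ times the square root of their expected proportion. This proportion vanishes as $\theta\to\infty$, by Lemma 3.5(a) and Step 3. So $\mathbb E|\mathcal I'|/N$ vanishes at fixed $\eta$. Now (B.2) gives $\mathbb E\|\Delta g\|^2\le J_*+o(1)$.

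*Step 5: the values on $\Gamma$.* The function $U$ vanishes on the patches. On the central part of a good cell, therefore,
$$g=(1+\eta)\big(\phi(z,0)+O(\theta\varepsilon^{\xi/2})\big)$$
in cell coordinates. The cell solutions are i.i.d., and the cells shrink as $n\to\infty$. The law of large numbers gives
$$\mathbb E\Big|\int_{\Gamma_+}wF(g)\,dS-\mathbb EF(\phi_\theta(Z,0))\int_{\Gamma_+}w\,dS\Big|=o(1).$$
Let the parameters vary slowly with $n$, with $\theta$ in the given sequence. A diagonal argument over countable dense families of $w$ and $F$ yields (4.1) and (4.2). ∎

**Proof of Proposition 4.2.** The sequence $g_n$ is now fixed, and we use a fresh system of patches and cells.

*Step 1: a dual element.* Replace the multipliers of a cell by zero when their sum exceeds $M$. Choose $M=M(\theta)$ so large that the limits in Lemma 3.4 are unaffected. Put
$$W=\Delta\sum_Q\ell_j^{-\xi}\sum_{i\in Q}\gamma_iy_iK(\cdot,x_i),\qquad W^\circ=W-\mathbb EW .$$
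By (2.1), (2.5) and property 1, the term of cell $Q$ has squared norm at most $\Delta^2\ell_j^{-\xi}(\mathcal E+o(1))$. The error vanishes at fixed $\theta$, because $\sum\gamma_i\le M$. Independence and (B.1) give
$$\mathbb E\|W^\circ\|^2\le\mathsf eI+o(1),\qquad\Delta^2\,\mathbb E\sum_Q\ell_j^{-\xi}\sum_{i\in Q}\gamma_i=(1+\tfrac p2)\mathsf eI+o(1).\tag{B.3}$$

The mean of the measure $\sum\gamma_i\delta_{(z_i,v_i)}$ has a density $\mu(z,v)\le M\theta$ that is even in $v$. Extend it periodically in $z$. By evenness and (B.1), patch $j$ contributes to $\langle\mathbb EW,V\rangle$ the amount
$$\Big(\frac{\rho_j}{\theta a_j}\Big)^p\iint\mu(z/\ell_j,v)\operatorname{sign}(v)\,\frac{V\circ\Psi_j(z,\Delta v/a_j)-V\circ\Psi_j(z,0)}\Delta\,dv\,dz .$$
By (3.2), the quotient may be replaced by $v\,\partial_\nu V/a_j$. Since the trace is compact, the periodic factor may then be replaced by its average, uniformly for $\|V\|\le1$. Lemma 3.4 and property 2 now give
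$$\langle U_*-\mathbb EW,V\rangle=\mathcal L(V)+o(1)\|V\|,\qquad\mathcal L(V):=\langle U_*,V\rangle-\int_{\Gamma_\zeta}q\,\partial_\nu V\,dS.\tag{B.4}$$

By (3.6), $\mathcal L\ge0$ on $\mathcal C$. Consider the sets $\{V:\|V\|\le L,\ y_iV(x_i)\ge0\text{ for }i\le n\}$. They decrease with $n$ and are weakly compact once both labels have appeared. Almost surely their intersection lies in $\mathcal C$. So the infimum of $\mathcal L$ over them has a nonnegative limit.

Let $g$ be $f_n$ or $g_n$. Then $\mathbb E\|\Delta g\|^2$ is bounded, and letting $L\to\infty$ gives
$$\liminf_n\mathbb E\mathcal L(\Delta g)\ge0.\tag{B.5}$$

*Step 2: the duality gap.* Put
$$\Sigma(g)=\Delta^2\sum_Q\ell_j^{-\xi}\sum_{i\in Q}\gamma_i\big(y_ig(x_i)-1\big)\ge0 .$$
Expanding the square,
$$\mathbb E\|\Delta g-U_*-W^\circ\|^2=\mathbb E\|\Delta g\|^2-2\mathbb E\langle\Delta g,U_*-\mathbb EW\rangle-2\mathbb E\langle\Delta g,W\rangle+\|U_*\|^2+\mathbb E\|W^\circ\|^2 .$$
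Insert (3.5) and (B.3)–(B.5). This gives
$$\mathbb E\|\Delta g-U_*-W^\circ\|^2+2\,\mathbb E\Sigma(g)\le\mathbb E\|\Delta g\|^2-J_*+o(1).\tag{B.6}$$
Since $\|f_n\|\le\|g_n\|$, both $\mathbb E\|\Delta f_n\|^2$ and $\mathbb E\|\Delta g_n\|^2$ tend to $J_*$. Put $h=g_n-f_n$. By (2.3), $\langle f_n,h\rangle\ge0$, so $\|h\|^2\le\|g_n\|^2-\|f_n\|^2$. Hence
$$\mathbb E\|\Delta h\|^2\to0\quad\text{as }n\to\infty.\tag{B.7}$$

For smooth $V$, the identity $\sum\gamma_iy_i=0$ in each cell gives
$$\mathbb E\langle W^\circ,V\rangle^2=O(N\Delta^2r^{2-2\xi})=O(r^{2-\xi})\to0 .$$
Smooth functions are dense and the trace is compact. So $\partial_\nu W^\circ\to0$ in mean square in $L_{2,\rm loc}(\Gamma)$. Then (B.6) yields $\Delta\partial_\nu f_n\to a$.

*Step 3: the values on $\Gamma$.* Put
$$M_Q=\theta^{-p}\sum_{i\in Q}\gamma_i,\qquad m_Q=\inf\{|h\circ\Psi_j(z,t)|:z\in Q,\ |t|\le\theta\Delta/a_j\}.$$
The $M_Q$ are i.i.d., with mean $\bar M\ge\mathsf e$ for large $\theta$. At sample points, $|h|\le(y_ig_n-1)+(y_if_n-1)$. So (B.1) and (B.6) imply
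$$\mathbb E\sum_Q\ell_j^D(\rho_j/a_j)^pM_Qm_Q=o(1).\tag{B.8}$$

Group the cells into cubic blocks $B$ of $k^D$ cells. Call a block *typical* if $k^{-D}\sum_{Q\subset B}M_Q\le2\bar M$ and
$$k^{-D}\sum_{Q\subset B}M_Q\inf_Q|P|\ge\frac{\bar M}{2|B|}\int_B|P|$$
for all polynomials $P$ of degree at most $s$. The probability of this tends to one as $k\to\infty$. This follows from the law of large numbers and the compactness of the unit sphere of the polynomial space.

Apply Lemma 3.3 to $h$ with $\ell=k\ell_j$ and $t=\theta\Delta/a_j$, and let $\delta_B$ be the uniform error on block $B$. For fixed parameters $\sum_B|B|\delta_B^2=O(\|\Delta h\|^2)$, which tends to zero in mean by (B.7). On a typical block,
$$\int_B|h\circ\Psi_j(z,0)|\,dz\le\frac2{\mathsf e}\sum_{Q\subset B}\ell_j^DM_Qm_Q+5|B|\delta_B .$$
On the other blocks use $\min(|h|,1)\le1$. Sum with the weights $(\rho_j/a_j)^p$, let $n\to\infty$ and then $k\to\infty$, and take the remaining limits using (B.8). We obtain
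$$\lim_n\mathbb E\int_{\Gamma_+}(\rho_S/a)^p\min(|h|,1)\,dS=0 .$$
The weight is positive almost everywhere, which completes the proof. ∎

**Proof of Proposition 4.3.** Let $f=f_{n+1}$. By Proposition 4.1, $\mathbb E\|f\|\le C/\Delta$. Call $i$ an *error* if the classifier $f'$ trained without $x_i$ has $y_if'(x_i)\le0$. By exchangeability, the expected $\rho_S$-mass misclassified by $f_n$ in a set equals the expected number of errors in that set, divided by $n+1$.

Every error satisfies $y_if(x_i)=1$, since removing an inactive constraint does not change the solution. Let $i\ne k$ be errors with the same label. Put $h=f-f'$, where $f'$ omits $x_i$. Subtracting the identities (2.3) for $f$ and $f'$, and using complementary slackness, gives
$$\|h\|^2\le\alpha_iy_ih(x_i).$$
Also $y_ih(x_i)\ge1$ and $y_ih(x_k)\le0$. By (2.2), $h(x_i)^2\le2\|h\|^2|x_i-x_k|^\xi$. Therefore $\alpha_i\ge\frac12|x_i-x_k|^{-\xi}$.

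Consequently, if a set $Y$ is covered by $\mathcal N$ sets of diameter at most $\varrho$, it contains at most
$$2\mathcal N+2\varrho^\xi\sum_{x_i\in Y}\alpha_i\tag{B.9}$$
errors.

Let $E$ be a unit lattice cube with centre $x_E$. Testing (2.3) with $u$ times a nonnegative cutoff gives
$$\sum_{x_i\in E}\alpha_i|u(x_i)|\le C\|f\| .$$
For $\tau\ge1$, take $Y=E\cap\{\tau\Delta<|u|\le2\tau\Delta\}$ and $\varrho=r\sqrt\tau$. By (3.1) we may take $\mathcal N\le C(1+\varrho^{-D}+\tau\Delta\varrho^{-d})$. The mean of (B.9) is then at most
$$C+CN\big(\tau^{-D/2}+\tau^{1-d/2}+\tau^{\xi/2-1}\big)\le C+CN\tau^{-c}.$$
Summing over dyadic layers, the expected number of errors in $E\cap\{|u|>\tau\Delta\}$ is at most $CN\tau^{-c}+C\log n$. The expected number of all sample points in $E\cap\{|u|\le\tau\Delta\}$ is at most $CN\tau e^{-c|x_E|}$.

Cubes with $|x_E|>C\log n$ have total probability at most $1/n$. The terms $C\log n$ from the other cubes sum to $o(N)$. For cubes with $|x_E|>L_0$, take $\tau=e^{c|x_E|/2}$. Their total contribution divided by $N$ tends to zero as $L_0\to\infty$.

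In the finitely many remaining cubes, points outside $\mathcal W_L$ have $|u|>cL\Delta$ once $L$ and $n$ are large. They contribute at most $C_{L_0}NL^{-c}+o(N)$. Since $N/n=\Delta$, the claim follows. ∎
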